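# A sharp tail threshold for the identifiability of real valued reversible translation hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

A real valued stationary Markov chain is observed through additive i.i.d. noise, and both its transition kernel and the noise distribution are unknown. Under the dependency assumption of Gassiat, Le Corff and Lehéricy, we determine how heavy the tails of a reversible chain may be. Among reversible, non i.i.d. chains whose Laplace transform has growth exponent $\rho<4$, three consecutive observations identify the model up to translation. For $\rho=4$, identifiability fails on a weakly dense set of reversible models, even for kernels that have densities and satisfy a Doeblin condition. The examples are built by convex integration. We also show that without reversibility identifiability already fails for $\rho=2$, so that the published statement for $\rho<3$ needs an additional assumption.

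## 1 Introduction

We study the translation hidden Markov model
$$Y_i=X_i+\varepsilon_i,\qquad i\geq1,\tag{1}$$
in which the signal $(X_i)$ is a real valued stationary Markov chain and the noise $(\varepsilon_i)$ is an i.i.d. sequence independent of the signal. Nothing is assumed about the law of the noise. The question is which tails of the signal allow both laws to be recovered from the observations.

Gassiat and Rousseau (2016) proved identifiability for dependent signals with finitely many values. For general state spaces, Gassiat et al. (2020) introduced a dependency assumption, recalled below as H1, and the tail condition $\mathbb E[e^{uX_1}]\leq A\exp(B|u|^\rho)$. Their Theorem 1 gives identifiability up to translation when $\rho<2$; see Gassiat et al. (2022) for the related multivariate deconvolution problem. Their Theorem 2 states that $\rho<3$ suffices for real valued chains that have a transition density and are not i.i.d. Gaussian. Hälvä et al. (2021) treat $\rho<3$ without the Markov property, for dependent signals with no Gaussian component. We know of no published result with a larger exponent for chains with an unspecified kernel and arbitrary noise.

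In this paper, we show that for real valued, reversible, non i.i.d. chains satisfying H1, the critical exponent is exactly $4$. Theorem 1 gives identifiability for $\rho<4$, with no density assumption and with Gaussian components allowed. Theorem 2, our main result, shows that for $\rho=4$ every reversible model is a weak limit of non-identifiable reversible models. Some assumption such as reversibility is needed to reach even $\rho=2$: Proposition 1 is a short counterexample to Theorem 2 of Gassiat et al. (2020) as stated.

The proof of Theorem 2 produces two Markov chains whose finite dimensional laws differ by convolution with a kernel that changes sign. We write the Markov property as a rank one constraint on a matrix valued function and enforce it by convex integration (Müller and Šverák, 2003). The device of lowering the rank by concentrating mass on smaller and smaller sets comes from the staircase laminates of Faraco (2003). Liu and Malý (2016), Faraco et al. (2018) and Liu et al. (2018) used constructions of this kind to obtain functions with low rank Hessians. Here the constraint must hold both for a function and for its convolution.

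Section 2 states the results and outlines the proofs, and Section 3 discusses what remains open. The complete proofs are in Appendices A to C.

## 2 Identifiability and Non-identifiability Theorems

We use the notation of Gassiat et al. (2020). Let $K$ be a transition kernel on $\mathbb R$ with a unique stationary distribution $\mu_K$, and set
$$R_K(dx,dx')=\mu_K(dx)K(x,dx'),\qquad \Phi_{R_K}(z,w)=\int e^{zx+wx'}R_K(dx,dx').$$
The kernel is *reversible* if $R_K$ is symmetric, that is, invariant under the exchange of its two coordinates. The law of $(Y_i)_{i\geq1}$ when the noise has law $P$ is written $\mathbb P_{K,P}$. We write $\mu\in\mathcal M_\rho$ if there are $A,B>0$ such that $\int e^{ux}\mu(dx)\leq A\exp(B|u|^\rho)$ for all $u\in\mathbb R$. When $\mu_K\in\mathcal M_\rho$, the function $\Phi_{R_K}$ is entire.

**H1** There is no $z_0\in\mathbb C$ such that both $\Phi_{R_K}(z_0,\cdot)$ and $\Phi_{R_K}(\cdot,z_0)$ vanish identically.

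Let $\mathcal K_\rho$ be the set of kernels on $\mathbb R$ with a unique stationary distribution such that $\mu_K\in\mathcal M_\rho$, H1 holds, and $R_K\neq\mu_K\otimes\mu_K$. Two parameters are equal *up to translation* if one is obtained from the other by adding a constant to the signal and subtracting it from the noise.

**Theorem 1.** *Let $\rho<4$ and $K,\widetilde K\in\mathcal K_\rho$, with $K$ reversible. Let $P,\widetilde P$ be any probability distributions on $\mathbb R$. If $(Y_1,Y_2,Y_3)$ has the same law under $\mathbb P_{K,P}$ and $\mathbb P_{\widetilde K,\widetilde P}$, then $R_K=R_{\widetilde K}$ and $P=\widetilde P$ up to translation.*

**Theorem 2.** *Let $\mathcal U$ be a weak neighborhood of a symmetric probability distribution $R$ on $\mathbb R^2$, and let $\mathcal U'$ be a weak neighborhood of a probability distribution $P_0$ on $\mathbb R$. There exist reversible kernels $K,\widetilde K\in\mathcal K_4$ with $R_K,R_{\widetilde K}\in\mathcal U$, and $P,\widetilde P\in\mathcal U'$, such that*
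$$\mathbb P_{K,P}=\mathbb P_{\widetilde K,\widetilde P},$$
*although $\mu_K$ and $\mu_{\widetilde K}$ have different variances.*

*Moreover, both kernels have Lebesgue densities, and that of $\widetilde K$ is positive and real analytic. There is also $C\geq1$ such that $C^{-1}\mu_K\leq K(x,\cdot)\leq C\mu_K$ for all $x$, and likewise for $\widetilde K$.*

**Proposition 1.** *There exist non-reversible kernels $K,\widetilde K\in\mathcal K_2$ with Lebesgue densities such that $\mathbb P_{K,\mathcal N(0,1)}=\mathbb P_{\widetilde K,\delta_0}$.*

*Comments on the assumptions.*

i) For $\rho>1$, the class $\mathcal M_\rho$ consists of the laws with tails $O(\exp(-ct^{\rho/(\rho-1)}))$ for some $c>0$. The critical tail for reversible chains is therefore $\exp(-ct^{4/3})$.

ii) The condition $R_K\neq\mu_K\otimes\mu_K$ removes very little. Under H1, the Laplace transform of an i.i.d. signal has no zero. By the theorems of Hadamard and Marcinkiewicz (1939), such a signal with law in $\mathcal M_\rho$ is Gaussian or constant.

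iii) In Theorem 2 the laws of the whole observed sequences coincide. Hence no estimator of the signal variance is consistent over the reversible models with $K\in\mathcal K_4$, even if $(R_K,P)$ is known to lie in an arbitrarily small weak neighborhood.

iv) Proposition 1 contradicts Lemma 1 and Theorem 2 of Gassiat et al. (2020). In the proof of that lemma, an identity that holds only after integration in a variable $v$ is multiplied by a function of $v$. Their Theorem 1 and their consistency theorems do not use the lemma.

*Outline of the proofs.*

i) As in Gassiat et al. (2020), H1 implies that the Laplace transforms of two equivalent signals differ by a factor $e^{S(z)}$ in each variable, where $S$ is a polynomial of degree at most $\rho$. If $S$ is quadratic or cubic, then $|e^{S}|$ or $|e^{-S}|$ is a Gaussian function on some vertical line of $\mathbb C$. On that line, reversibility and Plancherel's identity turn the two Markov properties into the vanishing of the integral of a square. This forces independence and proves Theorem 1.

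ii) For Theorem 2, we take $S$ of degree four and let $k$ be the function with Laplace transform $e^{-S}$. A matrix valued function of the form $M(x)=\xi(x)\xi(x)^T$, with $\xi\geq0$, defines a reversible chain. We need both $M$ and $k*M$ to have this form. Convolution with $k$ turns a third order differential operator $D$ into multiplication by the variable. So $k*M$ has rank at most one whenever $M=(vv^T)(D)g$ for a vector $v$ of polynomials. We then lower the rank of $M$ by alternately raising the degree of $v$ and adding fast oscillations to $g$.

## 3 Discussion

For real valued, non i.i.d. chains satisfying H1, the critical exponent is $4$ under reversibility and $2$ without it. Theorem 1 is specific to dimension one. In higher dimension, one may append an independent i.i.d. Gaussian coordinate to a reversible chain, and the variance of this coordinate can be exchanged with that of the noise.

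Theorem 2 shows that the non-identifiable models are dense, not that they are typical. Also, while one of the two kernels is analytic, the construction gives only a measurable density for the other. We do not know whether requiring both densities to be smooth raises the threshold.

## A Proof of Theorem 1

For $n\leq3$, let $\Phi_n(z_1,\dots,z_n)=\mathbb E\exp(\sum_jz_jX_j)$ for the chain with kernel $K$, and define $\widetilde\Phi_n$ likewise. These functions are entire. The characteristic functions $\phi,\widetilde\phi$ of $P,\widetilde P$ do not vanish near $0$. Equality of the observed laws and analytic continuation therefore give
$$\widetilde\Phi_n(z_1,\dots,z_n)\prod_j\Phi_1(z_j)=\Phi_n(z_1,\dots,z_n)\prod_j\widetilde\Phi_1(z_j).\tag{2}$$
In particular, $R_{\widetilde K}$ is symmetric, so the two kernels play the same role.

Fix $z_0\in\mathbb C$. By H1 and symmetry, there is $w$ with $\Phi_2(z_0,w)\widetilde\Phi_1(w)\neq0$. By (2), the ratio
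$$\frac{\widetilde\Phi_1(z)}{\Phi_1(z)}=\frac{\widetilde\Phi_2(z,w)\Phi_1(w)}{\Phi_2(z,w)\widetilde\Phi_1(w)}$$
has no pole at $z_0$. The same holds for its inverse. Thus $\Phi_1$ and $\widetilde\Phi_1$ have the same zeros, with multiplicities, and both have order less than $4$.

Hadamard's theorem (Stein and Shakarchi, 2003, Chapter 5, Theorem 5.1) shows that their ratio is $e^S$, where $S$ is a polynomial of degree at most $3$. We take $S(0)=0$. Then $S$ has real coefficients, because $e^S>0$ on $\mathbb R$. By (2),
$$\widetilde\Phi_n(z_1,\dots,z_n)=e^{S(z_1)+\dots+S(z_n)}\Phi_n(z_1,\dots,z_n).\tag{3}$$

Suppose that $\deg S\geq2$. After exchanging the kernels if necessary, there is $\lambda\in\mathbb R$ such that $\sigma^2:=S''(\lambda)>0$. Since $\deg S\leq3$,
$$|e^{S(\lambda+it)}|^2=e^{2S(\lambda)-\sigma^2t^2},\qquad t\in\mathbb R.\tag{4}$$
Fix $w\in\mathbb R$ and set
$$\alpha(x)=\int e^{wx'}K(x,dx'),\qquad\widetilde\alpha(x)=e^{-S(w)}\int e^{wx'}\widetilde K(x,dx').$$
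The Markov property and reversibility give $\mathbb E[e^{wX_1+wX_3}\mid X_2]=\alpha(X_2)^2$. Hence the measures $e^{\lambda x}\alpha(x)^j\mu_K(dx)$, $j=0,1,2$, are finite, with Fourier transforms
$$F_0(t)=\Phi_1(\lambda+it),\quad F_1(t)=\Phi_2(\lambda+it,w),\quad F_2(t)=\Phi_3(w,\lambda+it,w).$$
By (3), the measure $e^{\lambda x}\widetilde\alpha(x)^j\mu_{\widetilde K}(dx)$ has Fourier transform $e^{S(\lambda+it)}F_j(t)$. By (4), it has a density $f_j\in\mathbf L^2(\mathbb R)$. Since $f_j=\widetilde\alpha^jf_0$, we have $f_0f_2=f_1^2$ almost everywhere. Plancherel's identity and Fubini's theorem yield
$$\begin{aligned}0&=\int e^{-\sigma^2t^2}\big(F_0\overline{F_2}+F_2\overline{F_0}-2|F_1|^2\big)(t)\,dt\\&=\frac{\sqrt\pi}{\sigma}\iint e^{\lambda(x+x')-(x-x')^2/(4\sigma^2)}\big(\alpha(x)-\alpha(x')\big)^2\mu_K(dx)\mu_K(dx').\end{aligned}$$
So $\alpha$ is $\mu_K$-almost surely constant, and $\Phi_2(z,w)=\Phi_1(z)\Phi_1(w)$ for all $z$. As $w\in\mathbb R$ is arbitrary, $R_K=\mu_K\otimes\mu_K$, which is excluded.

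Therefore $S(z)=mz$ for some $m\in\mathbb R$, and $R_{\widetilde K}$ is $R_K$ translated by $(m,m)$. Finally, $\Phi_1(it)\big(\phi(t)-e^{imt}\widetilde\phi(t)\big)=0$ for all real $t$. The zeros of $\Phi_1$ are isolated, so $\phi(t)=e^{imt}\widetilde\phi(t)$ everywhere by continuity. ∎

## B Proof of Theorem 2

### B.1 Notation and intermediate results

For a scalar or matrix valued function $f$, with $|\cdot|$ the trace norm on matrices, write
$$\|f\|=\int|f(x)|\,e^{|x|^{4/3}/4}dx,\qquad Lf(z)=\int e^{zx}f(x)\,dx.$$
If $\|f\|<\infty$, then $Lf$ is entire and
$$|Lf(z)|\leq\|f\|\exp\big(27(\operatorname{Re}z)^4/4\big).\tag{5}$$
Let $d$ be a distance on such functions that metrizes locally uniform convergence of their Laplace transforms. By (5), convergence for $\|\cdot\|$ implies convergence for $d$.

**The convolution kernel.** For $a,b\in(0,1/10]$, set
$$S(z)=\frac{az^2}2+\frac{bz^4}4,\qquad k(y)=\frac1{2\pi}\int e^{-i\omega y-S(i\omega)}d\omega,\qquad D=x+a\,\partial_x+b\,\partial_x^3.$$
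The function $k$ is real and even, and it extends to an entire function bounded on horizontal strips. For real $\lambda,\omega$,
$$S(\lambda)-\operatorname{Re}S(\lambda+i\omega)=\frac{(a+3b\lambda^2)\omega^2}2-\frac{b\omega^4}4\leq\frac{(a+3b\lambda^2)^2}{2b}-\frac{b\omega^4}8.\tag{6}$$
Shifting the line of integration therefore gives
$$|k(y)|\leq C_{a,b}\exp(-\lambda y+5b\lambda^4),\qquad y,\lambda\in\mathbb R.\tag{7}$$
In particular, $Lk=e^{-S}$ on $\mathbb C$ and $\int k=1$.

Let $g$ be smooth, with $\|x^ig^{(j)}\|<\infty$ for all $i,j$. Then $L(Dg)=(Lg)'-S'Lg$, so that $e^{-S}L(Dg)=(e^{-S}Lg)'$. This means that $(k*Dg)(y)=y\,(k*g)(y)$. Hence, for every polynomial $q$,
$$k*\big(q(D)g\big)=q\cdot(k*g).\tag{8}$$

**The reference density.** Let $g_0$ be the mixture of the densities $\mathcal N(0,2+4t)$, where $t>0$ has density $2e^{-t^2}/\sqrt\pi$. It is positive, even and smooth. Its Laplace transform is
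$$G(z)=e^{z^2}E(z^2),\qquad\text{where}\quad E(\zeta)=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2+2t\zeta}dt.$$

**Lemma 1.** *For all $i,j\geq0$, $\|x^ig_0^{(j)}\|<\infty$. Moreover, there is $\delta_*\in(0,1/10]$ such that the following holds for all $a,b\in(0,\delta_*]$. The function $k*g_0$ is a positive probability density, and for each compact set $J$ there is $C$ such that $|k(y-x)|\leq C\,(k*g_0)(y)$ for all $x\in J$ and $y\in\mathbb R$.*

**Matrix valued functions.** Fix $r\geq2$ and consider the closed cone
$$\mathcal Q=\{\xi\xi^T:\xi\in[0,\infty)^r\}.$$
Let $\mathcal C$ be the set of finite sums of elements of $\mathcal Q$, and let $\mathcal C^\circ$ be its interior in the space of symmetric matrices. This interior is nonempty because $\mathcal Q$ spans the space. Its elements have positive entries, and $\mathcal C^\circ+\mathcal C\subset\mathcal C^\circ$. On $\mathcal C$, the trace norm equals the trace.

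Let $\mathcal V_N$ be the set of vectors $v=(v_1,\dots,v_r)$ of linearly independent real polynomials of degree at most $N$, each positive on $\mathbb R$. For smooth $g$, define
$$M_{v,g}(x)=\big((v_iv_j)(D)\,g(x)\big)_{1\leq i,j\leq r}.$$

**Lemma 2.** *Let $N\geq1$.*

*i) For all $a,b\in(0,\delta_*]$, there is $x^*$ such that $M_{v,g_0}(x)\in\mathcal C^\circ$ for all $v\in\mathcal V_N$ and $|x|\geq x^*$.*

*ii) If $(a,b)=(\delta,\delta^3)$ with $\delta>0$ small enough, then $M_{v,g_0}(x)\in\mathcal C^\circ$ for all $v\in\mathcal V_N$ and $x\in\mathbb R$.*

Given $a,b\in(0,\delta_*]$ and $\theta>0$, call a pair $(v,g)$ *admissible* if:

- $v\in\bigcup_N\mathcal V_N$, and $v_i\geq\theta$ on $\mathbb R$ for every $i$;
- $g-g_0\in C_c^\infty(\mathbb R)$, and $k*g\geq c\,(k*g_0)$ for some $c>1/2$;
- $M_{v,g}(x)\in\mathcal C^\circ$ for every $x\in\mathbb R$.

For such a pair, $\|M_{v,g}\|<\infty$ by Lemma 1. By (8), the function $k*M_{v,g}=vv^T(k*g)$ takes values in $\mathcal Q$. The next proposition makes the function itself $\mathcal Q$-valued while keeping this property. Let $\mathcal S=\{\ell\in[0,\infty)^r:\sum_i\ell_i=1\}$.

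**Proposition 2.** *Let $(v,g)$ be admissible and $\eta>0$. There is a measurable $M:\mathbb R\to\mathcal Q$ with $\|M\|<\infty$ and $d(M,M_{v,g})\leq\eta$ such that:*

*i) for every $y$, $(k*M)(y)$ belongs to $\mathcal Q$ and has positive entries;*

*ii) $LM(z)\ell\neq0$ for all $z\in\mathbb C$ and $\ell\in\mathcal S$.*

The last intermediate result is a transfer matrix construction of reversible chains.

**Lemma 3.** *Let $W$ be a symmetric invertible $r\times r$ matrix with positive entries. Let $M:\mathbb R\to\mathcal Q$ be measurable, with all exponential moments finite and $A=\int M$ invertible. Let $\kappa$ and $\ell$ be the Perron eigenvalue and positive eigenvector of $WA$, normalized by $\ell^TA\ell=1$. There is a reversible kernel $K[M]$ whose stationary chain satisfies, for all $n$,*
$$\mathbb E\,e^{z_1X_1+\dots+z_nX_n}=\kappa^{1-n}\,\ell^TLM(z_1)\,W\,LM(z_2)\cdots W\,LM(z_n)\,\ell.\tag{9}$$
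*This kernel has a Lebesgue density and a unique stationary distribution, and it satisfies the two-sided bound of Theorem 2. Its chain is not i.i.d. If $LM(z)\ell\neq0$ for all $z$, then H1 holds. If the entries of $M$ are positive and real analytic, so is the transition density.*

### B.2 Proof of Theorem 2

We may assume that $\mathcal U$ is open and that $R=\sum_{i,j}R_{ij}\delta_{(x_i,x_j)}$, where $x_1,\dots,x_r$ are distinct, $r\geq2$, and $(R_{ij})$ is symmetric and invertible with positive entries. Indeed, such distributions are weakly dense among the symmetric ones. Put $\pi_i=\sum_jR_{ij}$ and $W_{ij}=R_{ij}/(\pi_i\pi_j)$.

If $LM(z)$ is replaced by $\operatorname{diag}(\pi_je^{zx_j})$, then $\kappa=1$, $\ell=(1,\dots,1)^T$, and (9) with $n=2$ is the Laplace transform of $R$. The Perron data depend continuously on $A=LM(0)$. By Lévy's theorem, pointwise convergence of $LM$ on the imaginary axis therefore implies weak convergence of the corresponding laws of $(X_1,X_2)$.

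**Choice of $v$.** Take continuous functions $f_i\geq0$, supported in small disjoint intervals around the $x_i$, with $\int f_i^4g_0=\pi_i$. Since $g_0$ has exponential moments, polynomials are dense in $\mathbf L^4(g_0\,dx)$. Choose polynomials $w_i$ close to $f_i$ in this space, and put $v_i=w_i^2+\theta$ with $\theta>0$ small.

Then $M^0=vv^Tg_0$ is close to $\operatorname{diag}(f_i^4g_0)$ in $\mathbf L^1$. We can thus fix $v$ and $\theta$ so that $\int M^0$ is invertible and $R_{K[M^0]}\in\mathcal U$. In particular, the $v_i$ are linearly independent.

**The two chains.** Let $(a,b)=(\delta,\delta^3)$. By Lemmas 1 and 2, the pair $(v,g_0)$ is admissible for small $\delta$. Let $M_\delta$ be given by Proposition 2 with $\eta=\delta$.

As $\delta\to0$, the coefficients of $D-x$ tend to zero, so $\|M_{v,g_0}-M^0\|\to0$. Hence both $LM_\delta$ and $L(k*M_\delta)=e^{-S}LM_\delta$ converge pointwise to $LM^0$. For small $\delta$, Lemma 3 then provides kernels
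$$K=K[M_\delta],\qquad\widetilde K=K[k*M_\delta],$$
with $R_K,R_{\widetilde K}\in\mathcal U$. Both satisfy H1, by Proposition 2 ii). The entries of $k*M_\delta$ are positive, and they are entire because $k$ is entire and bounded on horizontal strips.

Since $\int M_\delta=\int k*M_\delta$, the two chains share the same $\kappa$ and $\ell$. By (9), their Laplace transforms satisfy, for every $n$,
$$\widetilde\Phi_n(z_1,\dots,z_n)=e^{-S(z_1)-\dots-S(z_n)}\Phi_n(z_1,\dots,z_n).\tag{10}$$
By (5), $\mu_K\in\mathcal M_4$. As $S\geq0$ on $\mathbb R$, also $\mu_{\widetilde K}\in\mathcal M_4$. By (10), the two variances differ by $S''(0)=\delta$.

**The two noises.** For small $\delta$, Lemma 1 with parameters $(\delta^{1/2},\delta^2)$ provides a random variable $\zeta$ with Laplace transform $\exp(-\delta^{1/2}z^2/2-\delta^2z^4/4)G(z)$. Let $\widetilde\zeta$ have density $g_0$, and let $\varepsilon$ have law $P_0$ and be independent of both. Define $P$ and $\widetilde P$ as the laws of $\varepsilon+\delta^{1/4}\zeta$ and $\varepsilon+\delta^{1/4}\widetilde\zeta$.

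Their characteristic functions converge to that of $P_0$, so $P,\widetilde P\in\mathcal U'$ for small $\delta$. They also satisfy $\phi(t)=e^{-S(it)}\widetilde\phi(t)$. Together with (10), this shows that $(Y_1,\dots,Y_n)$ has the same characteristic function under both models, for every $n$. ∎

### B.3 Proof of Lemma 1

In this proof, $a,b\in[0,1/10]$ may vanish. Put $p(z)=z^2+z^4-S(z)$. The definition of $E$ gives
$$E(\zeta)+E(-\zeta)=2e^{\zeta^2},\qquad|E(\zeta)|\leq1\ \text{ if }\operatorname{Re}\zeta\leq0,\qquad|E(\zeta)|\leq2e^{(\operatorname{Re}\zeta)_+^2}.\tag{11}$$
Let $z=\lambda+i\omega$ and $m=\min(\omega^2,\lambda^2)$. Then $(\operatorname{Re}z^2)_+^2\leq\lambda^4-\lambda^2m$ and $6\lambda^2\omega^2-\omega^4\leq9\lambda^2m$. With the equality in (6), this gives
$$|e^{-S(z)}G(z)|\leq2\exp\big(p(\lambda)-\omega^2/2-\lambda^2m/2\big).\tag{12}$$
Consequently,
$$g_{a,b}(x)=\frac1{2\pi}\int e^{-zx-S(z)}G(z)\,d\omega$$
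does not depend on $\lambda$. This function is real and even. It equals $g_0$ if $a=b=0$, and $k*g_0$ if $a,b>0$.

For $\lambda\geq1$, set $x_\lambda=p'(\lambda)=(2-a)\lambda+(4-b)\lambda^3$ and
$$h_\lambda(t)=\lambda\,e^{\lambda(x_\lambda+\lambda t)-p(\lambda)}\,g_{a,b}(x_\lambda+\lambda t).\tag{13}$$
The substitution $\omega=u/\lambda$ gives $h_\lambda(t)=(2\pi)^{-1}\int e^{-iut}\Psi_\lambda(u)\,du$, where
$$\Psi_\lambda(u)=e^{-p(\lambda)-iux_\lambda/\lambda}\,(e^{-S}G)(\lambda+iu/\lambda).$$
Fix $u$ and let $\lambda\to\infty$. By (11), $(e^{-S}G)(z)=2e^{p(z)}(1+o(1))$ at $z=\lambda+iu/\lambda$. Taylor's formula for $p$ then gives $\Psi_\lambda(u)\to2e^{-cu^2}$ with $c=6-3b/2$, uniformly in $(a,b)$.

By (12), $|\Psi_\lambda(u)|\leq2e^{-u^2/2}$ when $|u|\leq\lambda^2$. For the other values of $u$, $|\Psi_\lambda(u)|\leq2\exp(-u^2/(2\lambda^2)-\lambda^4/2)\leq2e^{-|u|}$. Dominated convergence yields
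$$h_\lambda(t)\longrightarrow(\pi c)^{-1/2}e^{-t^2/(4c)},\tag{14}$$
with all derivatives in $t$, uniformly in $(t,a,b)$.

For $a=b=0$, differentiating (13) gives $|g_0^{(j)}(x_\lambda)|=O(\lambda^je^{-3\lambda^4})$. Since $x_\lambda^{4/3}/4\sim4^{1/3}\lambda^4$ and $4^{1/3}<3$, the first assertion follows.

By (13), (14) and evenness, $g_{a,b}$ is positive outside a compact set that does not depend on $(a,b)$. By (12) with $\lambda=0$, $g_{a,b}\to g_0>0$ uniformly as $(a,b)\to0$. So $g_{a,b}$ is positive everywhere for small $a,b$, and its integral is $1$.

Finally, for large $\lambda$, (13) and (14) give
$$g_{a,b}(x_\lambda)\geq c'\lambda^{-1}\exp\big(-\lambda x_\lambda+(1-b/4)\lambda^4\big)$$
with $c'>0$, whereas (7) gives
$$\sup_{x\in J}|k(x_\lambda-x)|\leq C\exp(-\lambda x_\lambda+C\lambda+5b\lambda^4).$$
As $5b<1-b/4$, the last assertion holds for large $y$. It extends to all $y$ by evenness and continuity. ∎

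### B.4 Proof of Lemma 2

Let $\mathcal P_N$ be the set of nonzero polynomials of degree at most $2N$ that are nonnegative on $\mathbb R$. We first show that $M_{v,g_0}(x)\in\mathcal C^\circ$ for all $v\in\mathcal V_N$ as soon as
$$q(D)g_0(x)>0\quad\text{for all }q\in\mathcal P_N.\tag{15}$$
Suppose that $M_{v,g_0}(x)\notin\mathcal C^\circ$. By separation, there is a symmetric $\Gamma\neq0$ with $\operatorname{tr}(\Gamma M_{v,g_0}(x))\leq0$ and $\xi^T\Gamma\xi\geq0$ on $[0,\infty)^r$. The polynomial $q=v^T\Gamma v$ is nonnegative and $q(D)g_0(x)\leq0$, so $q=0$ by (15). Each $v(y)$ is then an interior minimizer of $\xi^T\Gamma\xi$ on the orthant, whence $\Gamma v(y)=0$. The vectors $v(y)$ span $\mathbb R^r$, so $\Gamma=0$, a contradiction.

It remains to prove (15). By reflection we may assume $x\geq0$. For $\lambda\geq0$, set
$$s=\sqrt{a+3b\lambda^2},\qquad\gamma=b/s^4,\qquad H(t)=e^{\lambda st}\,g_0(x+st)/g_0(x).$$
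In the variable $t$, after conjugation by $e^{\lambda st}$, the operator $D$ becomes
$$x+st+a(s^{-1}\partial_t-\lambda)+b(s^{-1}\partial_t-\lambda)^3=(x-a\lambda-b\lambda^3)+sT,$$
where
$$T=t+\partial_t-3b\lambda s^{-3}\partial_t^2+\gamma\,\partial_t^3,\qquad 0\leq3b\lambda s^{-3}\leq\sqrt{3\gamma}.$$
The set $\mathcal P_N$ is invariant under affine changes of variable. So (15) is equivalent to the positivity on $\mathcal P_N$ of the linear form $q\mapsto(q(T)H)(0)$.

Consider a sequence of values of $(a,b,x,\lambda)$ along which $\gamma\to0$ and all derivatives of $H$ at $0$ converge to those of $e^{-\tau t^2/2}$, for some $\tau<1$. Since
$$(t+\partial_t)^je^{-\tau t^2/2}=e^{-t^2/2}\,\partial_t^je^{(1-\tau)t^2/2},$$
the linear form converges to the expectation under $\mathcal N(0,1-\tau)$. This expectation has a positive minimum on the compact set of elements of $\mathcal P_N$ with unit norm. Hence (15) eventually holds along any such sequence.

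When $x$ is large, define $\lambda$ by $x=2\lambda+4\lambda^3$. Then $H(t)=h_\lambda(st/\lambda)/h_\lambda(0)$, where $h_\lambda$ is the function (13) associated with $g_0$. By (14), $h_\lambda$ converges with all derivatives to a positive multiple of $e^{-t^2/24}$.

For i), fix $a,b$ and let $x\to\infty$. Then $\gamma\to0$ and $s^2/\lambda^2\to3b$, so the preceding argument applies with $\tau=b/4$.

For ii), suppose that (15) fails along a sequence $(\delta_n,x_n)$ with $\delta_n\to0$. Whatever the choice of $\lambda$, we have $\gamma\leq b/a^2=\delta_n$. After extraction, either $x_n\to\infty$ or $(x_n)$ is bounded. In the first case, choose $\lambda$ as above, so that $s/\lambda\to0$. In the second case, choose $\lambda=0$, so that $s\to0$. In both cases the argument applies with $\tau=0$, a contradiction. ∎

### B.5 Proof of Lemma 3

The matrix $A$ has nonnegative entries and a positive diagonal, so $WA$ has positive entries and Perron's theorem applies. Write $M=\xi\xi^T$ with $\xi_i=\sqrt{M_{ii}}$. Set $\mu(dx)=(\ell^T\xi(x))^2dx$ and
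$$K[M](x,dx')=\frac{\xi(x)^TW\xi(x')\;\ell^T\xi(x')}{\kappa\,\ell^T\xi(x)}\,dx'$$
if $\xi(x)\neq0$. If $\xi(x)=0$, set $K[M](x,\cdot)=\mu$.

These are probability measures, because $\ell^TA\ell=1$ and $WA\ell=\kappa\ell$. Starting from $\mu$, the vector $(X_1,\dots,X_n)$ has density $\kappa^{1-n}\ell^TM(x_1)W\cdots WM(x_n)\ell$. This gives reversibility with respect to $\mu$, and (9).

When $\xi(x)\neq0$, the density of $K[M](x,\cdot)$ with respect to $\mu$ lies between the smallest and the largest of the numbers $W_{ij}/(\kappa\ell_i\ell_j)$. This proves the two-sided bound, and hence the uniqueness of the stationary distribution. The assertion on analyticity follows from the formula for $K[M]$.

The vectors $LM(w)\ell$, $w\in\mathbb C$, span $\mathbb C^r$. Indeed, if $c^TLM(w)\ell=0$ for all $w$, then $(c^T\xi)(\ell^T\xi)=0$ almost everywhere. As $\ell$ has positive entries, $c^T\xi=0$ almost everywhere, so $Ac=0$ and $c=0$. Now
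$$\Phi_{R_{K[M]}}(z,w)=\kappa^{-1}\big(LM(z)\ell\big)^TW\big(LM(w)\ell\big)$$
with $W$ invertible. This function has rank $r\geq2$, so $X_1$ and $X_2$ are not independent. For fixed $z$, it vanishes for all $w$ only if $LM(z)\ell=0$. ∎

### B.6 Proof of Proposition 2

The parameters $a,b,\theta$ are fixed. The first lemma moves one rank one term of $M_{v,g}$ onto a set of small measure.

**Lemma 4.** *Let $(v,g)$ be admissible, and assume that*
$$M_{v,g}=B+F+\chi Q,$$
*where $B$ is $\mathcal C^\circ$-valued, $F$ is $\mathcal C$-valued, continuous and compactly supported, $Q\in\mathcal Q$, and $0\leq\chi\in C_c^\infty(\mathbb R)$. For every $\eta>0$, there is an admissible $(v',g')$ with $d(M_{v',g'},M_{v,g})\leq\eta$ and*
$$M_{v',g'}=B'+F+\chi'Q,$$
*where $B'$ is $\mathcal C^\circ$-valued, $0\leq\chi'\in C_c^\infty(\mathbb R)$, $\operatorname{supp}\chi'\subset\operatorname{supp}\chi$, and*
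$$\|B'-B\|\leq\eta,\qquad\|\chi'Q\|\leq\|\chi Q\|+\eta,\qquad\operatorname{Leb}\{\chi'>0\}\leq\eta.$$

Here and in Lemma 5, primes are labels and not derivatives.

*Proof.* Write $Q=\xi\xi^T$ with $\xi\in[0,\infty)^r$. Choose $N$ with $2N>\max_i\deg v_i$, and for $t>0$ put
$$v^t(y)=v(y)+t\,y^{2N}\xi,\qquad B^t=M_{v^t,g}-F-\chi Q.$$
Then $v^t\in\mathcal V_{2N}$ and $v_i^t\geq\theta$. Outside a compact set that does not depend on $t$, we have $B^t=M_{v^t,g_0}\in\mathcal C^\circ$ by Lemma 2 i). As $t\to0$, $B^t\to B$ locally uniformly and for $\|\cdot\|$. Fix $t$ so small that $B^t$ is $\mathcal C^\circ$-valued, $\|B^t-B\|\leq\eta/2$ and $d(M_{v^t,g},M_{v,g})\leq\eta/2$.

Set $m=12N$ and $c=t^2b^{4N}$. The operator $\psi\mapsto M_{v^t,\psi}$ equals $cQ\,\partial_x^m$ plus an operator of order less than $m$ with polynomial coefficients.

Let $u\geq0$ be smooth and $1$-periodic, with mean $1$. Since $u-1$ has mean zero, there is a smooth periodic $U$ with $U^{(m)}=u-1$. Define
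$$\psi_n(x)=c^{-1}n^{-m}\chi(x)U(nx),\qquad\chi_n(x)=\chi(x)u(nx).$$
The derivatives of $\psi_n$ of order less than $m$ are $O(1/n)$, and $c\,\psi_n^{(m)}=\chi_n-\chi+O(1/n)$, uniformly in $x$. Therefore
$$M_{v^t,g+\psi_n}=B_n+F+\chi_nQ,$$
where $B_n-B^t$ is supported in $\operatorname{supp}\chi$ and tends to zero uniformly. In particular, $B_n$ is $\mathcal C^\circ$-valued for large $n$.

By Lemma 1, $|k*\psi_n|\leq o(1)\,(k*g_0)$ uniformly on $\mathbb R$. So $(v^t,g+\psi_n)$ is admissible for large $n$. Since $L(q(D)\psi_n)=q(\partial_z-S')L\psi_n\to0$ locally uniformly for every polynomial $q$, we also have $d(M_{v^t,g+\psi_n},M_{v^t,g})\to0$.

Periodic averaging gives $\|\chi_nQ\|\to\|\chi Q\|$. Finally, $\operatorname{Leb}\{\chi_n>0\}\leq C_\chi\operatorname{Leb}(\{u>0\}\cap[0,1])$ for all $n$. Choose $u$ so that this is at most $\eta$, and then take $n$ large. ∎

To measure how far a matrix $A\in\mathcal C^\circ$ is from $\mathcal Q$, define
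$$\Delta(A)=\inf\{\operatorname{tr}(A-Q):Q\in\mathcal Q,\ A-Q\in\mathcal C^\circ\}.$$
Then $\operatorname{dist}(A,\mathcal Q)\leq\Delta(A)\leq\operatorname{tr}A$.

The function $\Delta$ is continuous on $\mathcal C^\circ$. Indeed, $\operatorname{tr}A-\Delta(A)$ is positively homogeneous and nondecreasing for the order defined by $\mathcal C$. Moreover, for every $\epsilon>0$, all matrices close enough to $A$ lie between $(1-\epsilon)A$ and $(1+\epsilon)A$ for this order.

**Lemma 5.** *Let $(v,g)$ be admissible, $M=M_{v,g}$ and $\eta>0$. There is an admissible $(v',g')$ such that $M'=M_{v',g'}$ satisfies*
$$d(M',M)\leq\eta,\qquad\|\Delta(M')\|\leq\eta,\qquad\|M'-M\|\leq2\|\Delta(M)\|+\eta.$$

*Proof.* It is enough to obtain these bounds with a fixed multiple of $\eta$. We first construct a decomposition
$$M=B+F_0+\sum_{j=1}^J\chi_jQ_j,\qquad\|B\|\leq\eta,\qquad\sum_{j=1}^J\|\chi_jQ_j\|\leq\|\Delta(M)\|+\eta,\tag{16}$$
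where $B$ is $\mathcal C^\circ$-valued, $F_0$ is $\mathcal Q$-valued, continuous and compactly supported, $Q_j\in\mathcal Q$, and $0\leq\chi_j\in C_c^\infty(\mathbb R)$.

Choose a compact interval $I$ with $\|M\mathbf 1_{I^c}\|\leq\eta/3$, and let $\epsilon>0$. For $x\in I$, take $Q^{(0)}$ nearly optimal in the definition of $\Delta(M(x))$. Multiply $M(x)-Q^{(0)}$ by a number slightly smaller than $1$, and write the result as a finite sum $\sum_{l\geq1}Q^{(l)}$ of elements of $\mathcal Q$. In this way,
$$M(x)-\sum_{l\geq0}Q^{(l)}\ \text{ lies in }\mathcal C^\circ\text{ and has trace less than }\epsilon,\qquad\sum_{l\geq1}\operatorname{tr}Q^{(l)}<\Delta(M(x))+\epsilon.$$
By continuity, the same matrices work in a neighborhood of $x$. So $I$ can be cut into finitely many intervals, on each of which one list of matrices works.

On each interval, multiply the whole list by one smooth cutoff with values in $[0,1]$, supported in the interior of the interval and equal to $1$ on all but a small part of it. The terms with $l=0$ have disjoint supports, and their sum is $F_0$. The other terms are the $\chi_jQ_j$. If $\epsilon$ and the small parts are small enough, (16) holds.

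Now apply Lemma 4 successively for $j=1,\dots,J$. At step $j$, the term $\chi_jQ_j$ is replaced by $F_j=\chi_j'Q_j$, and the sum of all the other $\mathcal Q$-valued terms plays the role of $F$. With small enough tolerances, we obtain an admissible pair with $d(M',M)\leq\eta$ and
$$M'=B'+\sum_{j=0}^JF_j,\qquad\|B'-B\|\leq\eta,\qquad\sum_{j=1}^J\|F_j\|\leq\|\Delta(M)\|+2\eta,$$
where $B'$ is $\mathcal C^\circ$-valued. Comparing with (16) gives $\|M'-M\|\leq2\|\Delta(M)\|+4\eta$.

At step $j$, the bounded functions $F_0,\dots,F_{j-1}$ are already fixed. We may therefore also require the set $O_j=\{\chi_j'>0\}\subset I$ to be so small that
$$\|(F_0+\dots+F_{j-1})\mathbf 1_{O_j}\|\leq\eta/J.$$
Given $x$, let $j(x)$ be the largest $j$ with $x\in O_j$, or $0$ if there is none. Taking $Q=F_{j(x)}(x)$ in the definition of $\Delta$ gives
$$\Delta(M'(x))\leq\operatorname{tr}B'(x)+\sum_{j=1}^J\mathbf 1_{O_j}(x)\operatorname{tr}(F_0+\dots+F_{j-1})(x).$$
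Hence $\|\Delta(M')\|\leq3\eta$. ∎

The next lemma will ensure H1.

**Lemma 6.** *Let $(v,g)$ be admissible and $n\geq1$. There is a finite dimensional space $V\subset C_c^\infty(\mathbb R)$ containing arbitrarily small functions $\psi$ such that $(v,g+\psi)$ is admissible and*
$$LM_{v,g+\psi}(z)\,\ell\neq0\qquad\text{for all }|z|\leq n,\ \ell\in\mathcal S.\tag{17}$$

*Proof.* Let $Z$ be the compact set of pairs $(z,\ell)$ with $|z|\leq n$, $\ell\in\mathcal S$ and $LM_{v,g}(z)\ell=0$. For such a pair, $z$ is not real, since $M_{v,g}$ has positive entries.

For $(z,\ell)\in Z$, the $\mathbb R$-linear map $\psi\mapsto LM_{v,\psi}(z)\ell$ sends the real test functions onto $\mathbb C^r$. Otherwise, there is $c\in\mathbb C^r\setminus\{0\}$ such that the nonzero polynomial $q=(c^Tv)(\ell^Tv)$ satisfies $\operatorname{Re}L(q(D)\psi)(z)=0$ for all $\psi$. Integration by parts gives
$$L(q(D)\psi)(z)=\int\psi(x)\,q_z(x)e^{zx}dx,$$
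where $q_z$ is a polynomial with the same leading term as $q$. Then $q_z(x)e^{zx}+\overline{q_z(x)}e^{\bar zx}=0$ on $\mathbb R$, which is impossible because $z\neq\bar z$.

Surjectivity is an open condition. By compactness, there is a finite dimensional $V$ on which these maps are onto for all $(z,\ell)$ in an open neighborhood $\Omega$ of $Z$ in $\mathbb C\times\{\ell\in\mathbb R^r:\sum_i\ell_i=1\}$. By the submersion theorem, the set
$$\{(z,\ell,\psi)\in\Omega\times V:LM_{v,g+\psi}(z)\ell=0\}$$
is empty or a submanifold of dimension $\dim V+(r+1)-2r$. This is less than $\dim V$, since $r\geq2$. Its projection on $V$ therefore has Lebesgue measure zero.

For $\psi$ outside this projection, there is no zero in $\Omega$. For small $\psi$, compactness shows that (17) also holds outside $\Omega$. Finally, $(v,g+\psi)$ is admissible for small $\psi\in V$, by Lemma 1 and the openness of $\mathcal C^\circ$. ∎

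We can now prove Proposition 2. Start from $M_0=M_{v,g}$. At step $n$, apply Lemma 5 with tolerance $\eta_n/2$, then Lemma 6 with $\psi$ small enough. Since $\Delta$ is continuous, this gives an admissible pair whose matrix function $M_n$ satisfies (17) and
$$d(M_n,M_{n-1})\leq\eta_n,\qquad\|\Delta(M_n)\|\leq\eta_n,\qquad\|M_n-M_{n-1}\|\leq2\|\Delta(M_{n-1})\|+\eta_n.$$
Property (17), for this $n$, remains true on a closed $d$-ball of some radius $\varrho_n>0$ around $M_n$. We choose the tolerances inductively as
$$\eta_n=2^{-n}\min(\eta,\varrho_1,\dots,\varrho_{n-1}).$$

Then $\sum_n\|M_n-M_{n-1}\|<\infty$, so $M_n$ converges for $\|\cdot\|$ to some $M$. We have $d(M,M_0)\leq\eta$, and $d(M,M_n)\leq\varrho_n$ for every $n\geq1$, which proves ii). Moreover,
$$\|\operatorname{dist}(M,\mathcal Q)\|\leq\|M-M_n\|+\|\Delta(M_n)\|\longrightarrow0.$$
After modification on a null set, $M$ is therefore $\mathcal Q$-valued.

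Since $k$ is bounded, $k*M_n\to k*M$ pointwise. By (8) and admissibility, each $(k*M_n)(y)$ lies in the closed set $\mathcal Q$, and its entries are at least $\theta^2(k*g_0)(y)/2>0$. Both properties pass to the limit, which proves i). ∎

## C Proof of Proposition 1

Let $\mu(x)=c\,e^{x^2/2}\mathbf 1_{[-1,1]}(x)$, where $c$ makes $\mu$ a probability density. The functions $\alpha(x)=\operatorname{sign}(x)$ and $\beta(x)=\sin(2\pi x)/2$ are centered under $\mu$. Thus
$$K(x,dx')=\big(1+\beta(x)\alpha(x')\big)\mu(x')\,dx'$$
is a transition kernel with stationary density $\mu$. The vector $(X_1,\dots,X_n)$ has density
$$\prod_{i\leq n}\mu(x_i)\prod_{i<n}\big(1+\beta(x_i)\alpha(x_{i+1})\big).\tag{18}$$

Let $\varphi$ be the standard Gaussian density. For bounded $f$,
$$\big(\varphi*(f\mu)\big)(y)=c\,\varphi(y)\int_{-1}^1e^{xy}f(x)\,dx.$$
Integrating separately over $[-1,0]$ and $[0,1]$ shows that convolution with $\varphi$ sends $\mu,\alpha\mu,\beta\mu,\alpha\beta\mu$ to $\widetilde\mu,\widetilde\alpha\widetilde\mu,\widetilde\beta\widetilde\mu,\widetilde\alpha\widetilde\beta\widetilde\mu$ respectively, where
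$$\widetilde\mu(y)=2c\,\varphi(y)\frac{\sinh y}y,\qquad\widetilde\alpha(y)=\tanh\frac y2,\qquad\widetilde\beta(y)=-\frac{\pi y}{y^2+4\pi^2}.$$
When (18) is expanded, each variable enters each term through one of these four functions. Adding i.i.d. $\mathcal N(0,1)$ noise therefore gives the stationary Markov chain with kernel
$$\widetilde K(y,dy')=\big(1+\widetilde\beta(y)\widetilde\alpha(y')\big)\widetilde\mu(y')\,dy'.$$
In other words, $\mathbb P_{K,\mathcal N(0,1)}=\mathbb P_{\widetilde K,\delta_0}$.

Since $|\beta(x)\alpha(x')|$ and $|\widetilde\beta(y)\widetilde\alpha(y')|$ are at most $1/2$, both stationary distributions are unique by Doeblin's condition. Both belong to $\mathcal M_2$. Neither chain is reversible, and so neither is i.i.d., because $\alpha,\beta$ are linearly independent and so are $\widetilde\alpha,\widetilde\beta$.

It remains to check H1. Since $\Phi_{R_{\widetilde K}}(z,w)=e^{(z^2+w^2)/2}\Phi_{R_K}(z,w)$, it suffices to consider
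$$\Phi_{R_K}(z,w)=L\mu(z)\,L\mu(w)+L(\beta\mu)(z)\,L(\alpha\mu)(w).$$
If this vanishes for all $z$, then $L\mu(w)=L(\alpha\mu)(w)=0$. Equivalently, $J(w)=J(-w)=0$, where $J(w)=\int_0^1e^{wx+x^2/2}dx$. We exclude this by the classical argument for monotone densities (Pólya, 1918). Integration by parts gives
$$we^{-w}J(w)=1-e^{-w}+\int_0^1\big(1-e^{w(x-1)}\big)\,xe^{x^2/2}dx.$$
The right hand side has positive real part when $\operatorname{Re}w\geq0$ and $w\neq0$. Also $J(0)>0$. So $J(w)$ and $J(-w)$ never vanish together, and H1 holds. ∎
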